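\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\DD}{\mathrm D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Sharp existence conditions for data assimilation]{Sharp Existence Conditions for Variational Data Assimilation in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J55; Secondary 60G15, 60G35, 86A10}

\begin{document}

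\begin{abstract}
Variational data assimilation in continuous time leads to a control problem whose costs contain an integral against observations with white noise. For finite dimensional models, Br\"ocker proved that minimisers exist under a condition in which the growth rates of the model and of the observation function add up. We show that for least squares costs and square integrable signals, two separate conditions suffice, and that the speed of the model can be replaced by its expansion rate. In particular, consider the minimum energy functional for a model with an energy inequality and a bounded control coefficient. Minimisers exist almost surely if the expansion rate and the derivative of the observation function are $o(\abs{x}^2)$, and on short time intervals if they are $O(\abs{x}^2)$. Examples show that both thresholds are sharp. Under the limiting form of Br\"ocker's growth condition, we also replace H\"older continuity of the stochastic integrand by measurability in time and the spatial modulus $s^{1/2}\log^{-\nu}(e+1/s)$ with $\nu>3/4$. Existence can fail for $\nu=3/4$.
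\end{abstract}

\maketitle

\section{Introduction and main results}
\label{sec:intro}

Data assimilation is the task of finding a trajectory of a dynamical model that accounts for a record of noisy measurements. In the variational approach, a control term is added to the model, and one minimises the size of this term plus the misfit with the data. The method is called weakly constrained 4D--VAR by geoscientists and minimum energy estimation by engineers~\cite{Mortensen,Hijab}. The closely related Onsager--Machlup functional yields the maximum a posteriori estimator of a diffusion path~\cite{ZD87,ZD88}.

If the measurements are taken in continuous time and carry white noise, the misfit is infinite. What remains after removing the infinite part has no obvious lower bound, since a trajectory can reduce its costs by following the noise. We ask how nonlinear and how irregular a problem may be before this effect destroys the existence of minimisers.

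Our setting is that of Br\"ocker~\cite{Broecker}. Let $I=[0,T]$ and $E=\R^n$ with the Euclidean scalar product. Fix $\xi\in E$, $U\subset E$, and functions $f:I\times E\to E$ and $g:I\times E\to\R^{n\times n}$. A \emph{feasible process} $(x,u)$ consists of a measurable control $u:I\to U$ and an absolutely continuous solution of the state equation
\begin{equation}\label{eq:state}
\dot x(t)=f(t,x(t))+g(t,x(t))u(t),\qquad x(0)=\xi .
\end{equation}
We write $F_x(t)=F(t,x(t))$ for a function $F$ on $I\times E$. The norm of $L^p(I)$ is $\norm{\cdot}_p$, and $\norm{\cdot}_\infty$ is the supremum norm. The letter $C$ denotes positive constants which may change from line to line.

The integrated observations are $\eta=\zeta+W$, where $W$ is a standard Wiener process in $\R^d$ and the \emph{signal} $\zeta$ is absolutely continuous. Given running costs $\phi:I\times E\times U\to\R$ and $\psi:I\times E\to\R^d$, we put
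\[
\Phi(x,u)=\int_I\phi(t,x(t),u(t))\dd t,\qquad
A(x,u)=\Phi(x,u)+\int_I\psi_x\cdot\mathrm d\eta .
\]
The two terms of $A$ are the \emph{deterministic} and the \emph{stochastic costs}. A feasible process is \emph{admissible} if $\Phi(x,u)<\infty$. The main example is the \emph{minimum energy functional} of an observation function $h:I\times E\to\R^d$, for which
\begin{equation}\label{eq:ME}
\phi=\tfrac12\abs{u}^2+\tfrac12\abs{h(t,x)}^2,\qquad \psi=-h .
\end{equation}

We define the stochastic costs by
\begin{equation}\label{eq:integral}
\int_I\psi_x\cdot\mathrm d\eta=\lim_{k\to\infty}\int_I\psi_x\cdot\dot\eta^{(k)}\dd t,
\end{equation}
where $\eta^{(k)}$ interpolates $\eta$ linearly between the points $i2^{-k}T$. If $\psi_x$ is continuous, the integrals on the right are Riemann--Stieltjes sums in each coordinate. Thus \eqref{eq:integral} extends the Young integral used in~\cite{Broecker}.

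\medskip\noindent\textbf{Problem VAR.} \emph{Find an admissible process at which $A$ attains its infimum over all admissible processes.}
\medskip

Theorem~1 of~\cite{Broecker} solves this problem under the following assumptions, in addition to continuity, convexity, and the existence of an admissible process. The function $\psi$ is H\"older in $(t,x)$ with exponent $\kappa>\frac12$, and with constant $C(1+s^\alpha)$ on $\{\abs x\le s\}$. Further, $\phi\ge C^{-1}(\abs u^r-\abs x^\delta)$ with $r>1$, and solutions of \eqref{eq:state} obey $\norm{x}_\infty\le C(1+\norm u_r^\gamma)$ and $\norm{\dot x}_r\le C(1+\norm u_r^\beta)$. Finally, $\gamma\delta<r$ and
\begin{equation}\label{eq:old}
\gamma\big(\alpha+\kappa-\tfrac12\big)+\tfrac\beta2<r .
\end{equation}
For the quadratic models of fluid dynamics with the costs \eqref{eq:ME}, this restricts $h$ to growth of degree less than $\frac32$. Observations of kinetic energy or of fluxes are therefore excluded.

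To state our assumptions, let $\cP_c$ be the set of feasible processes with $\Phi(x,u)\le c$, and let $\cX_c$ be the set of their trajectories $x$. We only consider $c\ge1$ for which these sets are not empty. Put
\[
\omega_\nu(s)=s^{1/2}\log^{-\nu}(e+1/s).
\]

\begin{hypothesis}\label{hyp:1}\leavevmode
\begin{enumerate}
\item $f$ and $g$ are continuous, $U$ is closed and convex, and there is an admissible process.
\item $\phi$ is measurable in $t$, continuous in $(x,u)$, convex in $u$, and bounded below on $I\times B\times U$ for every bounded $B\subset E$.
\item $\psi$ and a function $K\ge0$ are Borel and bounded on bounded sets, and
\[
\abs{\psi(t,x)-\psi(t,y)}\le\big(K(t,x)+K(t,y)\big)\,\omega(\abs{x-y}).
\]
Here either $\omega(s)=s^\kappa$ with $\frac12<\kappa\le1$ (the \emph{H\"older case}), or $\omega=\omega_\nu$ with $\nu>\frac34$ (the \emph{borderline case}).
\item $b:I\times E\to E$ and $L:I\times E\to[0,\infty)$ are Borel functions with
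\[
\langle b(t,x)-b(t,y),x-y\rangle\le\big(L(t,x)+L(t,y)\big)\abs{x-y}^2 .
\]
\item For some $r>1$, the quantity $\norm x_\infty+\norm u_r$ is bounded on each $\cP_c$.
\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{hyp:2}
Hypothesis~\ref{hyp:1}(a--d) holds, and there are $p,r>1$ and $\alpha,\beta,\gamma,\delta,\lambda\ge0$ with $\gamma\delta<r$ such that
\begin{enumerate}
\item $\phi(t,x,u)\ge C^{-1}\abs u^r-C(1+\abs x^\delta)$ and $K(t,x)\le C(1+\abs x^\alpha)$;
\item every feasible process with $R:=1+\norm u_r<\infty$ satisfies
\[
\norm x_\infty\le CR^\gamma,\qquad \norm{\dot x-b_x}_p\le CR^\beta,\qquad \norm{L_x}_p\le CR^\lambda .
\]
\end{enumerate}
\end{hypothesis}

The \emph{reference field} $b$ is ours to choose. Taking $b=0$ and $L=0$ is always possible and gives $\beta$ the meaning it has in \eqref{eq:old}. If $g$ is bounded, the choice $b=f$, $p=r$ gives $\beta=1$ however fast the model moves. The price is the exponent $\lambda$, which measures how quickly the model separates trajectories. We say that the costs are of \emph{least squares type} if
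\[
\phi(t,x,u)\ge C^{-1}\big(\abs u^r+\abs{\psi(t,x)}^2\big)-C(1+\abs x^\delta),
\]
as is the case for \eqref{eq:ME}. The following lemma shows that Problem~VAR is meaningful.

\begin{lemma}\label{lem:well}\leavevmode
\begin{enumerate}
\item Hypothesis~\ref{hyp:2} implies Hypothesis~\ref{hyp:1} and the bound $\norm u_r\le Cc^{1/r}$ on $\cP_c$.
\item Under Hypothesis~\ref{hyp:1}, every sequence in $\cP_c$ has a subsequence $(x_k,u_k)$ with $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^r$, where $(x,u)$ is feasible and $\Phi(x,u)\le\liminf\Phi(x_k,u_k)$. In particular, $\cX_c$ is compact in $C(I,E)$.
\item Under Hypothesis~\ref{hyp:1}, with probability one, the limit \eqref{eq:integral} exists uniformly on $\cX_c$ and is continuous there, for every $c$ and every signal.
\end{enumerate}
\end{lemma}

We can now state our main result.

\begin{theorem}[Existence]\label{thm:main}
Assume Hypothesis~\ref{hyp:2} and one of the following.
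\begin{enumerate}
\item We are in the H\"older case, the costs are of least squares type, and
\begin{equation}\label{eq:new}
\lambda<r,\qquad \gamma\alpha+\kappa\beta<\big(\kappa+\tfrac12\big)r .
\end{equation}
\item We are in the H\"older case, \eqref{eq:old} holds, and $\gamma(\alpha+\kappa)+\frac\lambda2<r$.
\item We are in the borderline case, $b=0$, and $\gamma\alpha+\frac\beta2<r$.
\end{enumerate}
Then with probability one, Problem~VAR has a solution for every signal with $\dot\zeta\in L^2$. In cases (b) and (c), the restriction $\dot\zeta\in L^2$ can be dropped.
\end{theorem}

The exceptional set does not depend on the signal, so $\zeta$ may depend on $W$ in any way. The assumptions of~\cite{Broecker} fall under case~(b) with $b=0$, $\lambda=0$, $p=r$. Indeed, one may then assume $\gamma\le\beta$, and the second inequality in (b) follows from \eqref{eq:old}. There is one difference in the conclusion: \cite{Broecker} covers every path $\eta$ which has finite $q$--variation for all $q>2$. Theorem~\ref{thm:sharp}(d) below shows that this is no longer true in the range \eqref{eq:new}.

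Theorem~\ref{thm:main} comes from a criterion which needs no power laws. Let $G(x)$ be the limit \eqref{eq:integral} for $\eta=W$, and define
\[
w(c)=\EE\sup_{x\in\cX_c}G(x),\qquad \vartheta=\limsup_{c\to\infty}\frac{w(c)}c .
\]
By symmetry, $w(c)$ is the expected gain from fitting the noise with a budget $c$. For a fixed $p>1$ and with suprema over $x\in\cX_c$, put
\begin{align*}
\Psi(c)&=\sup\norm{\psi_x}_2, & \cL(c)&=T^{1-1/p}\sup\norm{L_x}_p,\\
\cK(c)&=\sup\norm{K_x}_2, & \cV(c)&=T^{1-1/p}\sup\norm{\dot x-b_x}_p .
\end{align*}

\begin{theorem}\label{thm:criterion}
Assume Hypothesis~\ref{hyp:1}.
\begin{enumerate}
\item Suppose that $\cL(c)$ and $\cV(c)$ are finite. In the H\"older case we have, omitting the argument $c$,
\begin{equation}\label{eq:width}
w\le C\Big(\Psi\,\cL^{1/2}+\Psi^{1-\frac1{2\kappa}}\,\cK^{\frac1{2\kappa}}\,\cV^{1/2}\Big),
\end{equation}
where $C$ depends only on $n,p,\kappa$. In the borderline case with $b=0$,
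\begin{equation}\label{eq:width2}
w\le C\,\cK\,\cV^{1/2}\log^{3/4}(e+\cV),
\end{equation}
where $C$ depends only on $n,p,\nu$.
\item Suppose that $\Psi(c)=O(c^{1-\epsilon})$ for some $\epsilon>0$. With probability one, the following holds for every signal with $\sup_{\cX_c}\abs{\int_I\psi_x\cdot\dot\zeta\dd t}=o(c)$, and so whenever $\dot\zeta\in L^2$. If $\vartheta<1$, then Problem~VAR has a solution. If $\vartheta>1$, then $\inf A=-\infty$.
\end{enumerate}
\end{theorem}

For the minimum energy functional, the critical growth is cubic for both $f$ and~$h$.

\begin{corollary}\label{cor:cubic}
Consider the costs \eqref{eq:ME}, with $U$ nonempty, closed and convex. Let $f,g,h$ and the spatial derivatives $\DD_2f,\DD_2h$ be continuous. Suppose that there are constants $\bar g,\mu,a_f,a_h\ge0$ with $\abs g\le\bar g$, $\langle x,f(t,x)\rangle\le\mu(1+\abs x^2)$, and
\[
\sup_{t\in I,\,\abs v=1}\langle v,\DD_2f(t,x)v\rangle\le(a_f+o(1))\abs x^2,\qquad
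\sup_{t\in I}\abs{\DD_2h(t,x)}\le(a_h+o(1))\abs x^2
\]
as $\abs x\to\infty$. There is a constant $C_n$, depending only on $n$, such that if
\[
C_n\,Te^{\mu T}\,\bar g\,\big(\sqrt{a_f}+\sqrt{\bar g a_h}\big)<1,
\]
then with probability one, Problem~VAR has a solution whenever $\dot\zeta\in L^2$. If $a_f=a_h=0$, there is no restriction on $T$.
\end{corollary}

Our last result concerns sharpness. For $\beta=\gamma=1$, condition \eqref{eq:new} reads $\lambda<r$ and $\alpha<\alpha_*$, where
\[
\alpha_*=\big(\kappa+\tfrac12\big)r-\kappa .
\]
Neither inequality can be relaxed, even to allow equality, and the same is true of the inequality $\nu>\frac34$.

\begin{theorem}[Nonexistence]\label{thm:sharp}
Let $r>1$, $U=E$, $\xi=0$, and let $g$ be the identity matrix. Let $\phi=\frac12\abs u^r+\frac12\abs h^2$ and $\psi=-h$. In (a--c), let $\dot\zeta\in L^2$.
\begin{enumerate}
\item Let $\frac12<\kappa\le1$, $\alpha\ge\alpha_*$, and $h=Mh_0$ with $M>0$, and assume Hypothesis~\ref{hyp:1}. Suppose that there are unit vectors $v,v'$ with $h_0(t,sv)=0$ for $s\ge0$ and
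\[
\abs{f(t,sv+zv')}\le Cs,\qquad s^\alpha z^\kappa\le\abs{h_0(t,sv+zv')}\le Cs^\alpha z^\kappa
\]
for $s\ge1$, $0\le z\le1$. If $\alpha>\alpha_*$ or if $M$ is large enough, then $\inf A=-\infty$ almost surely. An example is $f=0$, $h_0=\abs x^\alpha\abs{x_2}^\kappa$ on $\R^2$, which satisfies Hypothesis~\ref{hyp:2} with $\beta=\gamma=1$, $\lambda=0$.
\item Let $\lambda\ge r$ and $h=(1+\abs x^2)^{(r-2)/4}x$. For some $n$ there is a $C^1$ field $f_0$ on $\R^n$, positively homogeneous of degree $\lambda+1$ and with $\langle x,f_0(x)\rangle=0$, such that the following holds for $f=Mf_0$, $M>0$. Hypothesis~\ref{hyp:2} is satisfied with this $\lambda$, with $\beta=\gamma=\kappa=1$, and with some $\alpha<\alpha_*$. If $\lambda>r$ or if $M$ is large enough, then $\inf A=-\infty$ almost surely.
\item Let $T=n=1$ and $f=0$. For some $d$ there are a bounded $h:\R\to\R^d$ with $\abs{h(x)-h(y)}\le C\omega_{3/4}(\abs{x-y})$ and a countable subset of some $\cP_c$ on which $A$ is almost surely unbounded below.
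\item Let $T=1$ and $n=r=2$. There are $f,h$ to which Theorem~\ref{thm:main}(a) applies, and a $\frac12$--H\"older path $\eta$ for which $\inf A=-\infty$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:costs} contains the estimates of the stochastic costs and the proof of Lemma~\ref{lem:well}. Theorems~\ref{thm:main} and~\ref{thm:criterion} are proved in Section~\ref{sec:existence}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:nonexistence}. In Section~\ref{sec:examples} we prove Corollary~\ref{cor:cubic} and turn to geophysical models.

Earlier existence proofs estimate the stochastic costs for a fixed observation path, by partial integration in~\cite{ZD88} and by Young's estimate in~\cite{Broecker}. Work on control with rough signals, such as~\cite{DFG,AC,CHT}, is also pathwise, and we know of no result there that relaxes \eqref{eq:old}. Pathwise estimates allow for the worst case, in which a fast trajectory resonates with the noise. We count trajectories instead, since white noise can only be fitted well if there are many of them to choose from.

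Most of our tools come from elsewhere. The compactness argument is that of~\cite{Broecker}. Analysing least squares problems through entropy and Gaussian suprema is standard in statistics~\cite{vdG}, and the use of concentration in Theorem~\ref{thm:criterion}(b) is in the spirit of~\cite{Chatterjee}. Our counting lemma combines the adaptive partitions of Birman and Solomjak~\cite{BS} with the coding of trajectories used for estimation entropy~\cite{LM,SM}. The form of Hypothesis~\ref{hyp:1}(c,d) is borrowed from Haj\l asz~\cite{Hajlasz}. The exponent $\frac34$ is that of the Leighton--Shor matching theorem~\cite{LS}, and we reach it by Talagrand's method~\cite{Talagrand}. It also appears for curves in a white noise or Brownian environment~\cite{DW,OPW}, and the proof of Theorem~\ref{thm:sharp}(c) adapts the multiscale constructions of that literature.

\section{Estimates of the stochastic costs}
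\label{sec:costs}

We begin with two lemmas which are quoted without proof.

\begin{lemma}\label{lem:gauss}
Let $Y$ be a centred Gaussian process with continuous paths on a compact metric space $\cX$, and let $\varrho(x,y)^2=\EE(Y(x)-Y(y))^2$. The following hold with a universal constant $C$.
\begin{enumerate}
\item (Dudley) If $N(s)$ is the least number of sets of $\varrho$--diameter at most $s$ that cover $\cX$, then $\EE\sup Y\le C\int_0^\infty\sqrt{\log N(s)}\dd s$.
\item (Concentration) If $\EE Y(x)^2\le\sigma^2$ for all $x$, then
\[
\PP\big(\abs{\sup Y-\EE\sup Y}>s\big)\le2\exp(-s^2/2\sigma^2).
\]
\item (Sudakov, Talagrand) Let $x_1,\dots,x_m$ have mutual $\varrho$--distances at least $a$. Let $H_i$ be a nonempty set of points within $\varrho$--distance $a'$ of $x_i$. Then
\[
\EE\sup_{H_1\cup\dots\cup H_m}Y\ge(C^{-1}a-Ca')\sqrt{\log m}+\min_i\EE\sup_{H_i}Y .
\]
In particular, $\EE\max_iY(x_i)\ge C^{-1}a\sqrt{\log m}$.
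\end{enumerate}
\end{lemma}

All three facts can be found in~\cite[Ch.~2]{Talagrand}.

\begin{lemma}[Talagrand]\label{lem:ellipsoid}
Let $B$ be the unit ball of a Banach space, and suppose that $\norm{(x+y)/2}\le1-\theta\norm{x-y}^2$ on $B$ for some $\theta>0$. Let diameters refer to a second norm. Suppose that $\diam B\le a$ and that for each $k\ge0$, the ball $B$ is covered by $2^{2^k}$ sets of diameter at most $a2^{-k}$. Then there are successively finer partitions $\mathcal Q_k$ of $B$, with $\mathcal Q_0=\{B\}$ and $\abs{\mathcal Q_k}\le2^{2^k}$, such that
\[
\sum_{k\ge0}\big(2^k\diam Q_k(x)\big)^2\le C_\theta\,a^2\qquad\text{for all }x\in B.
\]
Here $Q_k(x)$ is the cell of $\mathcal Q_k$ that contains $x$.
\end{lemma}

This is the ellipsoid theorem for $2$--convex bodies; see~\cite[Sec.~4.1]{Talagrand} and also~\cite[Sec.~5.3]{vH}. The convexity condition holds in $L^p$ for $1<p\le2$, with $\theta$ depending only on $p$. It therefore holds in $L^p(I,E)$, which embeds isometrically into a scalar $L^p$ space.

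The next lemma is the source of the improved growth conditions. Its bound does not involve the size of $b$, and the contribution of $L$ does not depend on the resolution~$s$.

\begin{lemma}[Counting trajectories]\label{lem:count}
Let $b,L$ be as in Hypothesis~\ref{hyp:1}(d), and let $p>1$. Let $\cX$ be a set of absolutely continuous paths with
\[
x(0)=\xi,\qquad T^{1-1/p}\norm{L_x}_p\le\cL,\qquad T^{1-1/p}\norm{\dot x-b_x}_p\le\cV .
\]
Then for every $s>0$, the set $\cX$ is a union of at most $\exp(C(\cL+\cV/s))$ sets of diameter at most $s$ in the supremum norm. The constant depends only on $n$ and~$p$.
\end{lemma}

\begin{proof}
Put $\epsilon=s/23$, $N=\cL+\cV/\epsilon$, and $m_x=L_x+\abs{\dot x-b_x}/\epsilon$. Then $T^{1-1/p}\norm{m_x}_p\le N$. Call a dyadic subinterval $J$ of $I$ \emph{heavy} for $x$ if $\int_Jm_x\dd t>1$. By H\"older's inequality, a heavy interval satisfies $\abs J^{p-1}\int_Jm_x^p\dd t>1$. Hence at most $2^{-k(p-1)}N^p$ of the intervals of length $2^{-k}T$ are heavy. The total number $j$ of heavy intervals thus obeys
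\[
j\le\sum_{k\ge0}\min\{2^k,2^{-k(p-1)}N^p\}\le C_pN .
\]
The parent of a heavy interval is heavy, so the heavy intervals form a finite binary tree, possibly empty. The maximal dyadic intervals that are not heavy form a dissection $0=t_0<\dots<t_{j+1}=T$. For given $j$ there are at most $4^j$ such trees, and hence at most $4^j$ such dissections.

Tile $E$ by half-open cubes of diameter $\epsilon$. The \emph{code} of $x$ consists of its dissection and of the cubes that contain $x(t_0),\dots,x(t_j)$. For $x,y\in\cX$, Hypothesis~\ref{hyp:1}(d) gives
\[
\frac{\mathrm d}{\mathrm dt}\abs{x-y}\le(L_x+L_y)\abs{x-y}+\abs{\dot x-b_x}+\abs{\dot y-b_y}
\]
almost everywhere. Suppose that $x$ and $y$ have the same dissection and that $x(t_i)$ and $y(t_i)$ lie in the same cube. As $[t_i,t_{i+1}]$ is heavy for neither path, Gr\"onwall's inequality yields
\begin{equation}\label{eq:gronwall}
\abs{x(t)-y(t)}\le e^2(\epsilon+2\epsilon)\le s\qquad\text{for }t\in[t_i,t_{i+1}].
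\end{equation}
In particular, paths with the same code are within distance $s$ of each other.

It remains to count the codes that occur. The cube at $t_0$ is fixed. Once the dissection and the cube at $t_i$ are given, \eqref{eq:gronwall} confines $x(t_{i+1})$ to a set of diameter at most $23\epsilon$. Such a set meets at most $C_n$ cubes. So the number of codes is at most
\[
\sum_{0\le j\le C_pN}(4C_n)^j\le(8C_n)^{C_pN}. \qedhere
\]
\end{proof}

In the borderline case, Lemma~\ref{lem:count} and Dudley's bound would require $\nu>1$. Convexity lowers this to $\nu>\frac34$.

\begin{lemma}\label{lem:chain}
Let $p>1$ and $\nu>\frac34$. Let $\cX\subset C(I,E)$ be a compact set of absolutely continuous paths with $x(0)=\xi$ and $T^{1-1/p}\norm{\dot x}_p\le\cV$. There are maps $\pi_j:\cX\to\cX$ with finite range, $\pi_0$ being constant, and numbers $\epsilon_j\to0$ such that
\[
\EE\sup_{x\in\cX}\abs{Y(x)-Y(\pi_jx)}\le\epsilon_j
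\]
for every continuous centred Gaussian process $Y$ with $\varrho(x,y)\le\omega_\nu(\norm{x-y}_\infty)$. Moreover, $\epsilon_0\le C\cV^{1/2}\log^{3/4}(e+\cV)$, where $C$ depends only on $n,p,\nu$.
\end{lemma}

\begin{proof}
We may assume $\cV>0$. Since $T^{1-1/p}\norm{\cdot}_p$ increases with $p$, we may also assume $p\le2$. Consider the paths starting at $0$ with the norm $T^{1-1/p}\norm{\dot x}_p$, and let $B$ be the unit ball. By Lemma~\ref{lem:count} with $b=0$ and $L=0$, Lemma~\ref{lem:ellipsoid} applies to $B$ and the supremum norm, with $a$ depending only on $n,p$. As $\cX\subset\xi+\cV B$, we obtain partitions of $\cX$ with
\[
\diam Q_k(x)=\cV2^{-k}a_k(x),\qquad \sum_ka_k(x)^2\le C .
\]
Choose a point in every cell, and let $\pi_kx$ be the point chosen in $Q_k(x)$. The pair $(\pi_kx,\pi_{k+1}x)$ takes at most $2^{2^{k+1}}$ values. With the convention $0/0=0$, the variable
\[
Z=\sup_{k,x}\frac{\abs{Y(\pi_{k+1}x)-Y(\pi_kx)}}{2^{k/2}\varrho(\pi_{k+1}x,\pi_kx)}
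\]
therefore satisfies $\PP(Z>s)\le2\sum_k2^{2^{k+1}}\exp(-2^{k-1}s^2)$, so that $\EE Z\le C$.

Both $\pi_kx$ and $\pi_{k+1}x$ lie in $Q_k(x)$, and $Y(\pi_kx)\to Y(x)$ by continuity. Put $\ell_k=\log^{-\nu}(e+2^k/(C\cV))$, where $C$ bounds all the $a_k(x)$. H\"older's inequality with exponents $4$ and $\frac43$ gives
\begin{align*}
\abs{Y(x)-Y(\pi_jx)}
&\le Z\sum_{k\ge j}2^{k/2}\omega_\nu\big(\cV2^{-k}a_k(x)\big)
\le Z\cV^{1/2}\sum_{k\ge j}a_k(x)^{1/2}\ell_k\\
&\le CZ\cV^{1/2}\Big(\sum_{k\ge j}\ell_k^{4/3}\Big)^{3/4}.
\end{align*}
In the last series, at most $C\log(e+\cV)$ terms have $2^k\le C\cV$, and each is at most~$1$. The remaining terms sum to at most $\sum_{i\ge0}\log^{-4\nu/3}(e+2^i)$, which is finite because $\nu>\frac34$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
(a) Let $(x,u)\in\cP_c$. Since $x$ is bounded, the lower bound on $\phi$ shows first that $R=1+\norm u_r$ is finite, and then that $R^r\le C(c+R^{\gamma\delta})$. As $\gamma\delta<r$, we get $R\le Cc^{1/r}$. Together with $\norm x_\infty\le CR^\gamma$, this gives Hypothesis~\ref{hyp:1}(e).

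(b) By Hypothesis~\ref{hyp:1}(a,e), the norms $\norm x_\infty$, $\norm u_r$ and $\norm{\dot x}_r$ are bounded on $\cP_c$. The Arzel\`a--Ascoli theorem and reflexivity provide the subsequence. The limit $u$ takes values in $U$ almost everywhere because $U$ is closed and convex. Since $f_{x_k}\to f_x$ and $g_{x_k}\to g_x$ uniformly, we can pass to the limit in the integrated form of \eqref{eq:state}. Finally, an integral functional with an integrand as in Hypothesis~\ref{hyp:1}(b) is lower semicontinuous under uniform convergence of $x_k$ and weak convergence of $u_k$; see~\cite[Thm.~6.38]{Clarke}.

(c) It suffices to treat one integer $c$. Let $P_k$ denote averaging over the dyadic intervals of length $2^{-k}T$, and put
\[
G_k(x)=\int_I\psi_x\cdot\dot W^{(k)}\dd t=\int_IP_k\psi_x\cdot\mathrm dW .
\]
Then $(G_k)$ is a martingale in the separable Banach space $C(\cX_c)$. Since $\cX_c$ is bounded, Hypothesis~\ref{hyp:1}(c) gives
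\[
\norm{\psi_x-\psi_y}_2\le C\omega_\nu(\norm{x-y}_\infty)\qquad\text{on }\cX_c,
\]
where we take $\nu=1$ in the H\"older case. For $k>l$, the operator $P_k-P_l$ is an orthogonal projection in $L^2$. So Lemma~\ref{lem:chain}, with $p=r$, applies to $(G_k-G_l)/C$ and gives
\[
\EE\sup_{\cX_c}\abs{G_k-G_l}\le C\epsilon_j+\sum_{y\in\pi_j(\cX_c)}\norm{(P_k-P_l)\psi_y}_2 .
\]
Letting $k,l\to\infty$ and then $j\to\infty$, we see that the martingale is Cauchy in $L^1$. By Doob's maximal inequality, it converges almost surely in $C(\cX_c)$.

For a signal $\zeta$ we have $\dot\zeta^{(k)}=P_k\dot\zeta\to\dot\zeta$ in $L^1$, and the functions $\psi_x$, $x\in\cX_c$, are uniformly bounded. The contribution of $\zeta$ to \eqref{eq:integral} thus converges uniformly to $\int_I\psi_x\cdot\dot\zeta\dd t$, which is continuous in $x$.
\end{proof}

The proof also shows that for each $x$, the variable $G(x)$ is almost surely the Wiener integral of $\psi_x$. Hence $G$ is a continuous centred Gaussian process on $\cX_c$, with
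\[
\EE G(x)^2\le\Psi(c)^2,\qquad \varrho(x,y)=\norm{\psi_x-\psi_y}_2 .
\]

\section{Proof of the existence results}
\label{sec:existence}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(a) By Hypothesis~\ref{hyp:1}(c),
\[
\varrho(x,y)\le2\cK\,\omega(\norm{x-y}_\infty)\qquad\text{on }\cX_c .
\]
We may assume $\cK>0$, as otherwise $w=0$. In the borderline case, Lemma~\ref{lem:chain} for $G/(2\cK)$ with $j=0$ gives \eqref{eq:width2}, because $\pi_0$ is constant and $G$ is centred.

In the H\"older case, Lemma~\ref{lem:count} shows that the covering numbers for $\varrho$ satisfy
\[
\log N(s)\le C\big(\cL+\cV(\cK/s)^{1/\kappa}\big).
\]
Also, $N(s)=1$ for $s\ge2\Psi$. Lemma~\ref{lem:gauss}(a) now yields
\[
w\le C\int_0^{2\Psi}\Big(\cL^{1/2}+\cV^{1/2}(\cK/s)^{\frac1{2\kappa}}\Big)\dd s ,
\]
which is \eqref{eq:width} since $\kappa>\frac12$.

(b) Let $\Gamma(c)=\sup_{\cX_c}(-G)$, so that $\EE\Gamma(c)=w(c)$. By Lemma~\ref{lem:gauss}(b),
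\[
\PP\big(\abs{\Gamma(c)-w(c)}>c^{1-\epsilon/2}\big)\le2\exp(-c^\epsilon/C).
\]
The Borel--Cantelli lemma shows that almost surely $\Gamma(c)=w(c)+o(c)$ along the integers. We work on this event, intersected with that of Lemma~\ref{lem:well}(c). As $w$ is nondecreasing, $\vartheta$ is also the upper limit of $w(c)/c$ along the integers.

Suppose that $\vartheta<1$. For an admissible process, put $c=\lceil\Phi(x,u)\rceil$. Then
\[
A(x,u)\ge c-1-\Gamma(c)-o(c)\ge(1-\vartheta-o(1))\,c\qquad\text{as }c\to\infty,
\]
where the error terms do not depend on the process. A minimising sequence therefore stays in some $\cP_c$. Take a subsequence as in Lemma~\ref{lem:well}(b). Along it, the deterministic costs are lower semicontinuous, and the stochastic costs converge by Lemma~\ref{lem:well}(c). The limit is a minimiser.

Suppose that $\vartheta>1$. For all large integers $c$ we have $\inf A\le c-\Gamma(c)+o(c)$, and the right hand side tends to $-\infty$ along a subsequence.
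\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the assumptions of Theorem~\ref{thm:criterion}(b) and show that $\vartheta=0$. Put $R=c^{1/r}$. By Lemma~\ref{lem:well}(a) and Hypothesis~\ref{hyp:2},
\[
\cK(c)\le CR^{\gamma\alpha},\qquad\cL(c)\le CR^\lambda,\qquad\cV(c)\le CR^\beta .
\]

In case (a), we have $\Psi(c)^2\le C(c+R^{\gamma\delta})\le Cc$. So \eqref{eq:width} gives $w(c)\le C(R^{\theta_1}+R^{\theta_2})$ with
\[
\theta_1=\frac{r+\lambda}2,\qquad
\theta_2=\frac r2\Big(1-\frac1{2\kappa}\Big)+\frac{\gamma\alpha+\kappa\beta}{2\kappa}.
\]
The inequalities $\theta_1<r$ and $\theta_2<r$ are exactly \eqref{eq:new}.

In case (b), comparing $\psi(t,x(t))$ with $\psi(t,\xi)$ gives $\norm{\psi_x}_\infty\le CR^{\gamma(\alpha+\kappa)}$ on $\cX_c$. This is $O(c^{1-\epsilon})$ for some $\epsilon>0$, so Theorem~\ref{thm:criterion}(b) applies to every signal. The two exponents resulting from \eqref{eq:width} are $\gamma(\alpha+\kappa)+\frac\lambda2$ and
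\[
\gamma(\alpha+\kappa)\Big(1-\frac1{2\kappa}\Big)+\frac{\gamma\alpha}{2\kappa}+\frac\beta2
=\gamma\Big(\alpha+\kappa-\frac12\Big)+\frac\beta2 .
\]
Both are less than $r$ by assumption.

In case (c), we have $\norm{x-\xi}_\infty\le\cV(c)$ and hence $\norm{\psi_x}_\infty\le CR^{\gamma\alpha+\beta/2}$ on $\cX_c$. Again Theorem~\ref{thm:criterion}(b) applies to every signal, and \eqref{eq:width2} gives
\[
w(c)\le CR^{\gamma\alpha+\beta/2}\log^{3/4}(e+R)=o(c). \qedhere
\]
\end{proof}

\section{Nonexistence of minimisers}
\label{sec:nonexistence}

For the costs in Theorem~\ref{thm:sharp} we have $\Psi(c)\le\sqrt{2c}$. By Theorem~\ref{thm:criterion}(b), it is enough in items (a) and (b) to show that $\vartheta>1$. In both cases we steer the state to a distance $R$ from the origin, at a cost of order $R^r$, and find many distinguishable trajectories there. We use the ramp
\[
y(t)=R\min\{1,2t/T\}.
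\]
In the estimates of $\Phi$ and $w$, constants may depend on $T$, but not on $R$ or $M$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Put
\[
N=\big\lceil M^{1/\kappa}R^{\,r+(\alpha-\alpha_*)/\kappa}\big\rceil,\qquad\rho=R/N .
\]
For large $R$ we have $\rho\le1$ and, by the definition of $\alpha_*$,
\[
\tfrac12R^{r/2}\le MR^\alpha\rho^\kappa\le R^{r/2}.
\]
Divide $[T/2,T]$ into $N$ equal intervals. Consider the $2^N$ functions $z$ which vanish on $[0,T/2]$ and which, on each of these intervals, are either zero or a symmetric tent of height $\rho$. The tents have slope $\pm4R/T$. Let $x=yv+zv'$ and $u=\dot x-f_x$. The assumptions give $\abs u\le CR$ and $\abs{h_x}\le CR^{r/2}$. Thus all these processes lie in $\cP_{C_1R^r}$ for some constant $C_1$.

Since $h_x$ vanishes wherever $z$ does, $G(x)$ is a sum of centred Gaussian variables $Z_i$, one for each interval that carries a tent. On the middle half of such an interval, $\abs{h_x}\ge R^{r/2}/4$. So $\EE Z_i^2\ge R^r/(CN)$. Placing a tent exactly where $Z_i>0$, we obtain
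\[
w(C_1R^r)\ge\sum_{i=1}^N\EE\max\{Z_i,0\}\ge C^{-1}R^{r/2}N^{1/2}
\ge C^{-1}M^{\frac1{2\kappa}}R^{\,r+\frac{\alpha-\alpha_*}{2\kappa}} .
\]
Hence $\vartheta=\infty$ if $\alpha>\alpha_*$, and $\vartheta\ge C^{-1}M^{1/(2\kappa)}$ if $\alpha=\alpha_*$.

In the example, take the coordinate vectors for $v,v'$, and take $b=0$, $p=r$, $\delta=0$. Only the bound on $K$ needs comment. If $\abs{x'}=\theta\abs x$ with $\theta\le1$, then
\[
\abs{h_0(x)-h_0(x')}\le\abs x^\alpha\abs{x-x'}^\kappa+\abs x^{\alpha+\kappa}(1-\theta^\alpha)\le C\abs x^\alpha\abs{x-x'}^\kappa,
\]
because $1-\theta^\alpha\le C(1-\theta)^\kappa$.
\end{proof}

In the second construction, the trajectories are supplied by a chaotic model.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $F$ be a smooth tangent field on the unit sphere of $\R^n$ whose flow $\varphi_s$ has positive topological entropy. For instance, embed the suspension of a hyperbolic toral automorphism into a sphere and extend its vector field. Put
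\[
f_0(x)=\abs x^{\lambda+1}F(x/\abs x),\qquad f_0(0)=0.
\]
Then $f_0$ is $C^1$, $\abs{\DD f_0(x)}\le C\abs x^\lambda$, and $\langle x,f_0(x)\rangle=0$. The last property gives $\norm x_\infty\le\norm u_1$. So Hypothesis~\ref{hyp:2} holds with $b=f$, $p=r$, $\delta=0$, $\beta=\gamma=\kappa=1$, and $\alpha=\max\{\frac r2-1,0\}<\alpha_*$.

We first pass from separation in the supremum norm to separation in the mean, by a familiar counting argument (cf.~\cite{Katok}). Positive entropy provides $\epsilon,a>0$ and, for infinitely many integers $N$, a set $S_N$ of at least $e^{aN}$ points on the sphere such that
\[
\max_{0\le j<N}\abs{\varphi_jz-\varphi_jz'}>\epsilon\qquad\text{for distinct }z,z'\in S_N .
\]
Here $j$ runs through the integers. Partition the sphere into $m$ cells of diameter at most $\epsilon$. Let $J(z,z')$ be the set of $j<N$ with $\abs{\varphi_jz-\varphi_jz'}>\epsilon/2$. For fixed $z$, a point $z'\in S_N$ is determined by $J(z,z')$ and by the cells containing $\varphi_jz'$ for $j\in J(z,z')$. Indeed, two points with the same data are within distance $\epsilon$ at all times $j<N$. So the number of $z'\in S_N$ with $\abs{J(z,z')}\le\theta N$ is at most
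\[
\sum_{k\le\theta N}\binom Nkm^k\le(em/\theta)^{\theta N}\le e^{aN/2},
\]
if $\theta>0$ is fixed small enough. A greedy selection gives $S_N'\subset S_N$ with at least $e^{aN/2}$ points and $\abs{J(z,z')}>\theta N$ for distinct $z,z'\in S_N'$. The maps $\varphi_{-s}$, $0\le s\le1$, are uniformly Lipschitz. Therefore
\begin{equation}\label{eq:mean}
\int_0^N\abs{\varphi_sz-\varphi_sz'}^2\dd s\ge N/C\qquad\text{for distinct }z,z'\in S'_N .
\end{equation}

Define $R$ by $N=MR^\lambda T/2$, and put
\[
\tau(t)=M\int_{T/2}^ty(s)^\lambda\dd s,\qquad x^z(t)=y(t)\,\varphi_{\tau(t)}z .
\]
Then $x^z$ solves \eqref{eq:state} with the control $u=\dot y\,\varphi_\tau z$. For large $N$, all these processes lie in $\cP_{C_1R^r}$. On $[T/2,T]$ we have $h(x^z)=(1+R^2)^{(r-2)/4}R\,\varphi_\tau z$, and $\tau$ runs through $[0,N]$ at constant speed. By \eqref{eq:mean}, the paths $x^z$ with $z\in S_N'$ have mutual $\varrho$--distances at least $R^{r/2}/C$. Lemma~\ref{lem:gauss}(c) gives
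\[
w(C_1R^r)\ge C^{-1}R^{r/2}N^{1/2}\ge C^{-1}M^{1/2}R^{(r+\lambda)/2}
\]
along a sequence $R\to\infty$. Hence $\vartheta=\infty$ if $\lambda>r$, and $\vartheta\ge C^{-1}M^{1/2}$ if $\lambda=r$.
\end{proof}

This example also explains why some structure, such as costs of least squares type, is needed to go beyond \eqref{eq:old}. Take any $\lambda>0$, and let $\phi=\abs u^r$ and $\psi=(1+\abs x^2)^{\alpha/2}x$ with $\alpha+1<r$. The same paths give $w(C_1R^r)\ge C^{-1}M^{1/2}R^{\alpha+1+\lambda/2}$. The exponents of~\cite{Broecker} are here $\gamma=\kappa=1$ and $\beta=\lambda+1$, so $\alpha+1+\frac\lambda2$ is precisely the left hand side of \eqref{eq:old}. If it exceeds $r$, then $\vartheta=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Write $\omega=\omega_{3/4}$. This function is increasing, and
\begin{equation}\label{eq:omega}
C^{-1}\theta^{2/3}\omega(s)\le\omega(\theta s)\le\theta^{1/2}\omega(s)\qquad\text{for }0<\theta\le1 .
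\end{equation}

We construct $h$ in the manner of Assouad~\cite{Assouad}. For an integer $m$, let $h:\R\to\mathbb C^m=\R^{2m}$ have the components
\[
h_j(x)=\sum_{l\ge0,\ l\equiv j\bmod m}\omega(2^{-l})\exp(\mathrm i2^lx),\qquad j=0,\dots,m-1 .
\]
This function is bounded. Let $0<s=\abs{x-x'}\le1$, and choose $k\ge0$ with $1\le2^ks<2$. By \eqref{eq:omega}, the increment of the $l$-th term between $x$ and $x'$ has modulus at most
\[
\omega(2^{-l})\min\{2,2^ls\}\le C2^{-\abs{k-l}/3}\omega(2^{-k}).
\]
The increment of the $k$-th term has modulus at least $2\sin(\frac12)\omega(2^{-k})$. We fix $m$ so large that the other terms of the same component contribute at most half of this. Then
\begin{equation}\label{eq:snow}
C^{-1}\omega(\abs{x-x'})\le\abs{h(x)-h(x')}\le C\omega(\abs{x-x'})\qquad\text{for }\abs{x-x'}\le1 .
\end{equation}
The upper bound extends to all $x,x'$ since $h$ is bounded.

Next we construct the trajectories. Let $q,J$ be positive integers, and put
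\[
H=\sum_{j=1}^J\frac1j,\qquad a_j=(jH)^{-1/2},\qquad N_j=2^{qj},\qquad s_j=a_j/N_j .
\]
By Hoeffding's inequality and a greedy selection, there is a set $\Sigma_j\subset\{-1,1\}^{N_j}$ with $\log\abs{\Sigma_j}\ge N_j/8$ whose elements differ pairwise in at least $N_j/4$ places. Let $\chi(t)=\max\{0,\min\{t,1-t\}\}$. For $k\le J$ and $\sigma\in\Sigma_1\times\dots\times\Sigma_k$, put
\[
x^\sigma(t)=\sum_{j=1}^ks_j\sum_{i=0}^{N_j-1}\sigma_{j,i}\,\chi(N_jt-i).
\]
The derivative is $\sum_ja_j\varepsilon_j(t)$, where the $\varepsilon_j$ are martingale differences with values $\pm1$ on the probability space $[0,1]$, and hence independent signs. Since $\sum_ja_j^2\le1$, Khintchine's inequality bounds $\norm{\dot x^\sigma}_r$ by a constant depending only on $r$. All processes $(x^\sigma,\dot x^\sigma)$ therefore lie in one set $\cP_c$, independent of $J$. For each of these countably many paths, the limit defining $G$ exists almost surely by martingale convergence, and it equals the Wiener integral.

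Let $\sigma,\sigma'$ have length $k$ and differ only in the last block. Then $s_k/2\le\abs{x^\sigma-x^{\sigma'}}\le1$ on a set of measure at least $\frac18$. By \eqref{eq:omega} and \eqref{eq:snow},
\[
\varrho(x^\sigma,x^{\sigma'})\ge C^{-1}\omega(s_k).
\]
If $\sigma''$ extends $\sigma$, then $\norm{x^{\sigma''}-x^\sigma}_\infty\le\frac12\sum_{j>k}s_j\le2^{-q}s_k$, and so
\[
\varrho(x^{\sigma''},x^\sigma)\le C2^{-q/2}\omega(s_k).
\]
These constants do not depend on $q$ or $J$.

For $\sigma$ of length $k$, consider the expected maximum of $G(x^{\sigma''})$ over all extensions $\sigma''$ of length $J$. Let $F_k$ be the minimum of this quantity over $\sigma$. Then $F_J=0$. If $q$ is fixed large enough, Lemma~\ref{lem:gauss}(c) gives
\[
F_{k-1}-F_k\ge C^{-1}N_k^{1/2}\omega(s_k)=C^{-1}(kH)^{-1/4}\log^{-3/4}(e+1/s_k).
\]
For $k\ge\log H$ we have $\log(e+1/s_k)\le Ck$. Summing over $k$, we find for large $J$ that
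\[
F_0\ge C^{-1}H^{-1/4}\sum_{\log H\le k\le J}\frac1k\ge C^{-1}H^{3/4}.
\]
This tends to infinity with $J$, while the variances of $G$ stay bounded. By Lemma~\ref{lem:gauss}(b) and symmetry, $G$ is almost surely unbounded below on the union of these families over $J$. The deterministic costs and the contribution of the signal are bounded on that union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(d)]
Take
\[
f(x)=\big(0,\abs{x_1}^{5/2}\big),\qquad h(x)=(1+\abs x^2)^{1/5}\sin x_2 .
\]
Hypothesis~\ref{hyp:2} holds with $b=f$, $L=\frac52\abs{x_1}^{3/2}$, $p=2$, $\delta=0$, $\beta=\kappa=1$, $\gamma=\frac52$, $\alpha=\frac25$ and $\lambda=\frac32$. These exponents satisfy \eqref{eq:new}.

For a positive integer $R$, let $x^R$ be driven by the control which equals $(2R,0)$ on $[0,\frac12]$ and vanishes afterwards. Its deterministic costs are at most $CR^2$. On $[\frac12,1]$ we have $\dot x^R_2=N:=R^{5/2}$ and $x^R_2\ge N/7$. Let $\eta_R$ vanish on $[0,\frac12]$ and have derivative $N^{1/2}\sin x_2^R$ afterwards. Then
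\[
\abs{\eta_R(t)-\eta_R(s)}\le\min\{N^{1/2}\abs{t-s},2N^{-1/2}\}\le\sqrt2\,\abs{t-s}^{1/2},
\]
and for large $R$,
\[
\int_Ih(x^R)\dd\eta_R\ge N^{1/2}(N/7)^{2/5}\int_{1/2}^1\sin^2x_2^R\dd t\ge C^{-1}R^{9/4}.
\]
The functionals $\eta\mapsto R^{-17/8}\int_Ih(x^R)\dd\eta$ are continuous on the Banach space of $\frac12$--H\"older paths starting at $0$, and we have shown that their norms tend to infinity. By the Banach--Steinhaus theorem, they are unbounded at some $\eta$. After changing the sign of $\eta$ if necessary, the costs of $x^R$ are at most $CR^2-R^{17/8}$ for infinitely many $R$.
\end{proof}

\section{Minimum energy estimation and geophysical models}
\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:cubic}]
Along a solution of \eqref{eq:state}, the function $m=(1+\abs x^2)^{1/2}$ satisfies $\dot m\le\mu m+\bar g\abs u$. Thus a constant control gives an admissible process, and on $\cP_c$ we have
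\[
\norm u_2\le\sqrt{2c},\qquad\norm x_\infty\le e^{\mu T}\big(1+\abs\xi+\bar g\sqrt{2Tc}\big).
\]
Take $b=f$, $\kappa=1$ and $p=r=2$. Let $K(t,x)$ and $L(t,x)$ be the suprema of $\abs{\DD_2h}$ and of $\max\{0,\langle v,\DD_2f\,v\rangle\}$, respectively, over $I\times\{y:\abs y\le\abs x\}$ and unit vectors $v$. Hypothesis~\ref{hyp:1} then holds, items (c) and (d) by the mean value theorem. We have $\Psi(c)\le\sqrt{2c}$ and $\cV(c)\le\bar g\sqrt{2Tc}$, as well as
\[
\cL(c)\le\big(2a_f\bar g^2e^{2\mu T}T^2+o(1)\big)c,\qquad
\cK(c)\le\big(2a_h\bar g^2e^{2\mu T}T^{3/2}+o(1)\big)c .
\]
Inserting these bounds into \eqref{eq:width} gives $\vartheta\le C_nTe^{\mu T}\bar g(\sqrt{a_f}+\sqrt{\bar ga_h})$. Now apply Theorem~\ref{thm:criterion}(b).
\end{proof}

We finally consider the models that motivate~\cite{Broecker}. Here $g$ is bounded and continuous, and $f=f_1+f_2$. The field $f_1$ is continuous and uniformly Lipschitz in $x$, while $f_2$ is quadratic with $\langle x,f_2(x)\rangle=0$. The Lorenz systems and Galerkin truncations of the Navier--Stokes equations are of this form. Let $U$ be nonempty, closed and convex, and let
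\[
\phi=\tfrac12\langle u,S(t,x)u\rangle+\tfrac12\langle h,P(t)h\rangle+\phi_0(t,x),\qquad\psi=-P(t)h .
\]
We assume that $S$ is continuous and uniformly positive definite, that $P$ is bounded, Borel, symmetric and nonnegative definite, and that $\phi_0$ is continuous with $\abs{\phi_0}\le C(1+\abs x)$. The term $\phi_0$ accommodates the divergence and curvature terms of the Onsager--Machlup functional considered in~\cite[Sec.~6]{Broecker}. The weight $P$ may jump, as it does when instruments are switched on and off.

Suppose that $h$ and $\DD_2h$ are continuous with $\abs{\DD_2h}\le C(1+\abs x^\alpha)$. The costs are of least squares type, and Hypothesis~\ref{hyp:2} holds with $b=f$, $p=r=2$ and $\beta=\gamma=\delta=\kappa=\lambda=1$. Theorem~\ref{thm:main}(a) gives almost sure existence, for $\dot\zeta\in L^2$, as soon as
\[
\alpha<2 .
\]
By comparison, \cite{Broecker} has $\beta=2$ for these models, and \eqref{eq:old} requires $\alpha<\frac12$. All quadratic observation functions are now covered. Adding a damping term $-\abs x^mx$, with any $m>0$, changes none of our exponents.

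The condition $\alpha<2$ is sharp already for the Lorenz'63 system, where $f_1$ is affine and $f_2(x)=(0,-x_1x_3,x_1x_2)$. Take the costs \eqref{eq:ME}, the remaining data as in Theorem~\ref{thm:sharp}, and
\[
h(x)=Mx_1x_3^m,\qquad M>0,\quad m=0,1,2,\dots
\]
For $m\ge2$, Theorem~\ref{thm:sharp}(a) applies with $v=(0,0,1)$, $v'=(1,0,0)$, $\kappa=1$, $\alpha=m$ and $\alpha_*=2$. Together with Corollary~\ref{cor:cubic}, this gives the following almost sure statements for every $T$.
\begin{enumerate}
\item If $m\le1$, a minimiser exists for every $M$.
\item If $m=2$, a minimiser exists for small $M$, and $\inf A=-\infty$ for large $M$.
\item If $m\ge3$, then $\inf A=-\infty$ for every $M$.
\end{enumerate}
The divergence of the Lorenz field is constant, so the same statements hold for the Onsager--Machlup functional.

In this example, the failure is caused by $h$ being steep at places where it is small. Rapid growth alone does no harm. To see this, take the costs \eqref{eq:ME} for any of the above models, and suppose that Hypothesis~\ref{hyp:1}(c) holds with $\kappa=1$ and $K\le C(1+\abs x+\abs h)$. This is so if each component of $h$ is a polynomial of any degree in one coordinate, or the exponential of one coordinate. Then $\Psi,\cK,\cL$ and $\cV$ are all $O(c^{1/2})$, and \eqref{eq:width} gives $w(c)=O(c^{3/4})$. By Theorem~\ref{thm:criterion}(b), a minimiser exists almost surely whenever $\dot\zeta\in L^2$.

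\end{document}
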